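# PROTECTED MATRIX ROUNDING: A SHARP FREE EDGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparsifying a dataset, a graph or a sum of Hessians replaces an average of matrices by one outcome of a random sum. Wang and Li determined how small the *covariance* of this replacement can be when $d$ linear statistics must be kept exactly. We determine how small its *operator-norm error* can be on every draw. Take any sum of independent, finitely supported, symmetric $n\times n$ matrices. Let $X_{\rm free}$ be the semicircular operator with the covariance left after regression on the protected statistics. We prove that all but $O((n+d)/\gamma^2)$ summands can be given values in their supports, and the others values in the convex hulls, so that the statistics are exact and the error is at most
$$(1+\gamma)\,\|X_{\rm free}\|.$$
There is no logarithm and no hypothesis on the rank, size or noncommutativity of the summands. The rounding can be unbiased, and $n$ can be replaced by an effective rank. The leading constant is optimal for lifts of every covariance pattern, and order $n+d$ exceptions are necessary. Consequences include a pathwise form of the Loewner curve and the optimal sparsification constant $4(1-1/q)$ for signed linear $q$-uniform hypergraphs.

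## 1 INTRODUCTION

Wang & Li (2026) replace a probability vector $p\in\Delta_k$ by an unbiased $m$-sparse vector $Q$ with $AQ=Ap$ on every draw. They prove the sharp bound
$$\operatorname{Cov}(Q)\preceq\frac{k-m}{(m-d)(k-d-1)}\,C_{p|A},$$
where $C_{p|A}$ is the covariance of a categorical draw after regression on the $d$ protected directions. This controls, in mean square, each response chosen without seeing $Q$.

An optimizer run on the reweighted data does see $Q$. It needs $\sum_iQ_iW_i$ to be close to $\sum_ip_iW_i$ in all directions at once, where $W_i$ may be a Hessian or an edge Laplacian. The excess-risk bound of Wang and Li has to assume such a property, namely that every realized objective is strongly convex. We ask: *does the residual covariance also determine the operator-norm error that can be guaranteed on every draw?*

**Answer.** It does, through free probability. A covariance determines a semicircular operator, whose norm we call the *free edge*. A random matrix has norm near its free edge only under strong hypotheses. We show that a well-chosen outcome always does, once $O(n+d)$ summands may stay fractional. This number is independent of the number of summands.

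**Example (curvature-preserving reweighting).** Let the training points have Hessians $W_i\succeq0$ with $\sum_ip_iW_i=I_n$ and $\|\sum_ip_iW_i^2\|=\kappa$, and let there be $c$ classes. Some unbiased reweighting on $m+O(n+c)$ points keeps every class total. On every draw, its Hessian has spectrum in $1\pm2.01\sqrt{\kappa/m}$. No bound on the individual $W_i$ is needed.

**Contributions.**

1. **Rounding at the free edge (Theorem 1).** The result holds for arbitrary independent summands under exact protection. The same law can satisfy a Loewner covariance bound.
2. **A matching boundary (Theorem 6).** Neither the free edge nor the order $n+d$ can be lowered.
3. **Sparsification (Corollary 7, Theorem 8).** The Loewner curve becomes a pathwise spectral bound. For hypergraphs and simplicial complexes, protecting degrees improves the leading constant of Batson et al. (2012).

## 2 RELATED WORK

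Table 1 (Appendix A) compares the closest statements.

**Protected rounding.** The Shapley–Folkman lemma (Starr, 1969) gives zero error with $n(n+1)/2+d$ fractional summands. The cube method (Deville & Tillé, 2004) is an unbiased version for Bernoulli summands. From Wang & Li (2026) we take the principle that one protected direction costs one atom and replaces the covariance by a regression residual. Lemma 4 is a ridge-regression form of their residual covariance bridge.

**Intrinsic freeness.** Bandeira et al. (2023) and Brailovskaya & van Handel (2024) bound the norm of a random sum by its free edge plus error terms. The errors are small when the operator norm of the entry covariance and the sizes of the summands are small by powers of $\log n$. Wang, Lau & Zhou (2026) derandomize such inequalities. Bansal et al. (2023) introduced the idea of removing the largest covariance directions to create freeness.

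**Matrix discrepancy.** Marcus et al. (2015) and Kyng et al. (2020) round rank-one summands completely, losing a constant factor. Jadbabaie et al. (2026) give polynomial-time results of this kind. As we recall them, the preprints of Akbas & Sra (2026) and Kathuria (2026) announce the Matrix Spencer bound, and the latter uses a regularized Lehner potential whose covariance is spent as the coloring proceeds. We claim no credit for that type of potential and use no result from those preprints. Our contribution is the constant $1+\gamma$ for arbitrary independent summands, with no smallness hypothesis.

**Spectral sparsification.** The resolvent-trace barrier is due to Batson et al. (2012), who keep $(4+o(1))n/\varepsilon^2$ rank-one terms. The order $n/\varepsilon^2$ extends to higher rank (de Carli Silva et al., 2016). It also follows from discrepancy methods (Reis & Rothvoss, 2020), which allow exact linear constraints (Lau et al., 2024; Friedland, 2026). Srivastava & Trevisan (2017) prove that some graphs need $(2-o(1))n/\varepsilon^2$ edges.

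## 3 RESIDUAL FREE GEOMETRY

Let $Z_1,\dots,Z_N$ be independent random vectors in $\mathbb R^k$ with finite supports $S_i$, and put $\Sigma=\sum_i\operatorname{Cov}(Z_i)$. Fix a matrix $A$ of protected statistics and set $d=\operatorname{rank}(A\Sigma A^\top)$. A *protected rounding* is a choice of $z_i\in\operatorname{conv}S_i$ whose error
$$x=\sum_i(z_i-\mathbb EZ_i)$$
satisfies $Ax=0$. An index with $z_i\notin S_i$ is an *exception*. The response is a linear map $W(x)=\sum_jx_jW_j$ into the real symmetric $n\times n$ matrices. Every finitely supported sum of independent symmetric matrices has the form $W(\sum_iZ_i)$.

**Residual covariance.** Put $\Sigma_{|A}=\Sigma-\Sigma A^\top(A\Sigma A^\top)^\dagger A\Sigma$. It decreases in Loewner order when rows are added to $A$. Its range contains the error of every protected rounding.

**The edge.** For a symmetric $k\times k$ matrix $C$, let $\mathcal E_C(G)=\sum_{j,l}C_{jl}W_jGW_l$. This map is self-adjoint for $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and it is positive when $C\succeq0$. For $C\succeq0$ define
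$$\varphi(C)=\inf_{G\succ0}\lambda_{\max}\big(G^{-1}+\mathcal E_C(G)\big).\tag{1}$$
Then $\varphi$ is monotone, $\varphi(t^2C)=t\varphi(C)$ for $t>0$, and $\varphi(C)\le2\|\mathcal E_C(I)\|^{1/2}$.

We use two standard facts (Lehner, 1999; see Bandeira et al., 2023). Write $C=\sum_jc_jc_j^\top$ and $X_{\rm free}=\sum_jW(c_j)\otimes s_j$, where the $s_j$ are free standard semicircular elements with faithful trace $\tau$.

- Lehner's formula states that $\|X_{\rm free}\|=\varphi(C)$.
- The moments $M_j=(\mathrm{id}\otimes\tau)X_{\rm free}^{2j}$ are sums over noncrossing pairings. Equivalently,
$$M_0=I,\qquad M_{j+1}=\sum_{a+b=j}\mathcal E_C(M_a)M_b.\tag{2}$$

If $\varphi(\Sigma_{|A})=0$, then $W(x)=0$ for every protected rounding.

**Order of play.** The law may depend on $W$. The direction in which $W(x)$ is tested may depend on the realized draw.

## 4 THE SHARP PROTECTED FREE EDGE

**Theorem 1 (Rounding at the free edge).** *There is an absolute constant $c_0$ with the following property. Let $0<\gamma\le1$, let $\lambda>0$ satisfy $\lambda\ge\varphi(\Sigma_{|A})$, and put*
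$$r=\min\Big\{n,\ \frac{\operatorname{tr}\mathcal E_{\Sigma_{|A}}(I)}{\gamma\lambda^2}\Big\}.$$
*Some finitely supported law on protected roundings with at most $c_0(r+d+1)/\gamma^2$ exceptions satisfies*
$$\mathbb Ex=0,\qquad \|W(x)\|\le(1+\gamma)\lambda\quad\text{on every draw}.\tag{3}$$
*With $c_0\gamma^{-4}$ further exceptions, the law can also satisfy $\operatorname{Cov}(x)\preceq(1+\gamma)^2\Sigma_{|A}$.*

The proof minimizes a barrier over partially rounded states. Two operations are available at a price: protecting a further direction, and merging two atoms of a summand into their midpoint. At a minimizer neither is profitable. This yields the small covariance directions and small jumps that concentration inequalities must assume. A second-order argument then shows that few summands are undecided.

### 4.1 ONE STEP: EXPANDING THE BARRIER

Given $G\succ0$, put $\widetilde W(u)=G^{1/2}W(u)G^{1/2}$, and let $\widetilde{\mathcal E}$ be the covariance map of $\widetilde W$. For $C\succeq0$, call a solution $G$ of
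$$G^{-1}+\mathcal E_C(G)=D\tag{4}$$
*stable* if, with $\mathcal T=\widetilde{\mathcal E}_C$, some $R\succeq0$ satisfies
$$R=G+\mathcal T(R).\tag{5}$$

Stable solutions come from optimization. Suppose $G$ minimizes $\operatorname{tr}G$ under the convex constraint $G^{-1}+\mathcal E_C(G)\preceq D$ and has a Lagrange multiplier $\rho\succeq0$. Stationarity reads $G^{-1}\rho G^{-1}=I+\mathcal E_C(\rho)$, which is Eq. (5) for $R=G^{-1/2}\rho G^{-1/2}$. In particular $\rho\succ0$, so complementary slackness gives Eq. (4).

**Lemma 2 (Expansion).** *Let $G$ be stable and let $C_1,C_2$ be symmetric. Replace $D$ by $D-tW(u)$ and $C$ by $C+tC_1+t^2C_2$. For small $|t|$, Eq. (4) has a solution $G_t\succ0$ with*
$$\operatorname{tr}G_t=\operatorname{tr}G+t\big\langle R,\widetilde W(u)+\widetilde{\mathcal E}_{C_1}(I)\big\rangle+t^2\big\langle R,Y^2+\widetilde{\mathcal E}_{C_1}(Y)+\widetilde{\mathcal E}_{C_2}(I)\big\rangle+O(t^3),$$
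*where $Y$ is the unique symmetric solution of $Y-\mathcal T(Y)=\widetilde W(u)+\widetilde{\mathcal E}_{C_1}(I)$.*

*Proof.* By Eq. (5), $R\succ0$ and $\mathcal T(R)\preceq cR$ for some $c<1$. Positivity gives $\mathcal T^j\to0$, so $\mathrm{id}-\mathcal T$ is invertible. The implicit function theorem gives a smooth solution $G_t=G^{1/2}(I+tY+t^2Y_2+O(t^3))G^{1/2}$.

Multiply Eq. (4) on both sides by $G^{1/2}$ and compare coefficients. Order $t$ gives the equation for $Y$. Order $t^2$ gives
$$Y_2-\mathcal T(Y_2)=Y^2+\widetilde{\mathcal E}_{C_1}(Y)+\widetilde{\mathcal E}_{C_2}(I).$$
Finally, Eq. (5) gives $\langle G,X\rangle=\langle R,X-\mathcal T(X)\rangle$. Apply this to $X=Y$ and $X=Y_2$. □

**Lemma 3 (Initial barrier).** *If $\varphi(C)<1$, some $G\succ0$ satisfies $G^{-1}+\mathcal E_C(G)\preceq I$ and*
$$0\le\operatorname{tr}(G-I)\le\min\Big\{n,\ \frac{\operatorname{tr}\mathcal E_C(I)}{1-\varphi(C)^2}\Big\}.$$

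*Proof.* Feasible matrices satisfy $G\succeq I$. Take one of least trace. The constraint is strictly feasible, so $G$ has a multiplier and is stable. Write $\mathcal T(Y)=\sum_jT_jYT_j$ with $T_j$ symmetric, and put $P_j=R^{1/2}T_jR^{-1/2}$. Eq. (4) gives $G-I=\mathcal T(I)$, so
$$\operatorname{tr}(G-I)=\sum_j\operatorname{tr}P_j^2\le\sum_j\|P_j\|_F^2=\operatorname{tr}\big(R^{-1}\mathcal T(R)\big)\le n.$$
For the second bound, Eq. (2) shows that $\sum_{j\ge0}M_j$ is feasible, and $\operatorname{tr}M_j\le\varphi(C)^{2j-2}\operatorname{tr}M_1$ for $j\ge1$. □

### 4.2 THE BRIDGE: CARRYING PARTIAL PROTECTION

If $0\preceq C\preceq\Sigma$, then $\operatorname{tr}\Sigma^\dagger(\Sigma-C)$ measures how many directions have been removed from $\Sigma$. It equals $d$ for $C=\Sigma_{|A}$. The next lemma moves $C$ along when the underlying covariance changes. It is stated in coordinates where that covariance is the identity.

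**Lemma 4 (Ridge bridge).** *Let $0\preceq K\preceq I$ and $S=I+E\succ0$. There is a matrix $C$ with*
$$0\preceq C\preceq S,\qquad C\preceq K+KEK,\qquad \operatorname{tr}(I-S^{-1}C)\le\operatorname{tr}(I-K)+\langle K-K^2,E\rangle.$$

*Proof.* By a limiting argument we may assume $K\succ0$. Put $H=K^{-1}-I\succeq0$ and $C=(S^{-1}+H)^{-1}\preceq S$. The matrix
$$\begin{pmatrix}S&I\\I&S^{-1}\end{pmatrix}+\begin{pmatrix}H&H\\H&H\end{pmatrix}$$
is positive semidefinite. Its Schur complement gives $K^{-1}CK^{-1}\preceq S+H=K^{-1}+E$, which is the second claim. Since $I-S^{-1}C=HC$, pairing the second claim with $H$ gives the third. □

### 4.3 ASSEMBLING THE EXTREMAL ARGUMENT

**Proposition 5.** *Let $1<\beta\le2$, and let $G_0\succ0$ satisfy $G_0^{-1}+\beta^2\mathcal E_{\Sigma_{|A}}(G_0)\preceq I$. Put*
$$b=2\operatorname{tr}(G_0-I)+d+1,\qquad \eta=(1-1/\beta)/25.$$
*Some protected rounding has $\|W(x)\|\le1$ and at most $2b/\eta^2$ exceptions.*

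*Proof.* Replace $W$ by $W\oplus(-W)$ and $G_0$ by $G_0\oplus G_0$, and let $n$ denote the new size. Every $W(x)$ now has symmetric spectrum and trace zero.

**The minimizer.** A *state* consists of probability measures $\mu_i$ on $\operatorname{conv}S_i$, matrices $C$ and $G\succ0$, and a level $\zeta\ge1$. Let $z_i$ be the mean of $\mu_i$, let $x$ be the resulting error, and put $\Sigma_\mu=\sum_i\operatorname{Cov}(\mu_i)$. We require
$$Ax=0,\qquad0\preceq C\preceq\Sigma_\mu,\qquad G^{-1}+\beta^2\mathcal E_C(G)\preceq D:=\zeta I-W(x).\tag{6}$$
These conditions imply $\|W(x)\|\le\zeta$. Fix $\Lambda\ge n+b$ and $\epsilon>0$ with $\epsilon\operatorname{tr}\Sigma\le1$. Minimize
$$\Psi=\big[\operatorname{tr}(G-I)+\Lambda(\zeta-1)\big]+\operatorname{tr}\Sigma_\mu^\dagger(\Sigma_\mu-C)+\eta^2\sum_i\mu_i(S_i^c)+\epsilon\operatorname{tr}\Sigma_\mu.$$
The laws of the $Z_i$, with $(C,G,\zeta)=(\Sigma_{|A},G_0,1)$, give $\Psi\le b$.

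Every state has $G\succeq D^{-1}$ and $\operatorname{tr}D^{-1}\ge n/\zeta\ge n-n(\zeta-1)$. Hence the bracket is at least $\operatorname{tr}(G-D^{-1})+(\Lambda-n)(\zeta-1)$. All four terms of $\Psi$ are therefore nonnegative, and $\Psi\le b$ implies
$$\zeta\le1+\frac b{\Lambda-n}\le2,\qquad D\preceq4I,\qquad G\succeq I/4,\qquad\operatorname{tr}(G-D^{-1})\le b.\tag{7}$$

The second term of $\Psi$ equals $\sup_{t>0}\operatorname{tr}(\Sigma_\mu+tI)^{-1}(\Sigma_\mu-C)$, and the third is a mass of open sets. Thus $\Psi$ is lower semicontinuous under weak convergence, and a minimizer exists by compactness. By Carathéodory's theorem we may take each $\mu_i$ finitely supported, keeping its first two moments and $\mu_i(S_i)$.

Let $F$ be the set of indices for which $\mu_i$ is not a point mass, and put $f=|F|$. The third term of $\Psi$ allows at most $b/\eta^2$ exceptions outside $F$. We will prove $f<b/\eta^2$. The proposition then follows by letting $\Lambda\to\infty$, because the roundings with a bounded number of exceptions form a compact set. Assume $f>0$.

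**Notation at the minimizer.** With the $\mu_i$ and $C$ fixed, the problem in $(G,\zeta)$ is convex and strictly feasible. So $G$ has a multiplier and is a stable solution for the covariance $\beta^2C$. Let $R$ and $\mathcal T=\beta^2\widetilde{\mathcal E}_C$ be as in Eq. (5). On symmetric matrices define the Euclidean norm $\|Y\|_R=\|R^{1/2}Y\|_F$. Since $R\succeq G\succeq I/4$,
$$\|R^{-1/2}\|\le2,\qquad\|Y\|\le2\|Y\|_R.\tag{8}$$

Differences of atoms of $\mu_i$ lie in the range of $\Sigma_\mu$, on which $A$ has rank at most $d$. Choose coordinates on this range in which $\Sigma_\mu=I$. Then $C$ becomes a matrix $0\preceq K\preceq I$ with $\operatorname{tr}(I-K)\le b$. The last term of $\Psi$ becomes $\langle\Omega,\Sigma_\mu\rangle$ for some $\Omega\succ0$. Define $\Gamma\succeq0$ by $u^\top\Gamma u=\|\widetilde W(u)\|_R^2$, and put $B(u)=\beta\widetilde W(Ku)$.

Suppose a small change of the measures moves $\Sigma_\mu$ to $I+E$ and keeps $Ax=0$. We complete it to a state as follows. Keep $\zeta$, take $C$ from Lemma 4, and take $G$ from Lemma 2 for the larger covariance $\beta^2(K+KEK)$. Then Eq. (6) holds.

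**Step 1: no direction is large.** Move $K$ to $K+t(K'-K)$, where $0\preceq K'\preceq I$. By Lemma 2, $\Psi$ changes by $t\langle\beta^2\Gamma-I,K'-K\rangle+O(t^2)$. So $K$ minimizes $\langle\beta^2\Gamma-I,K'\rangle$ over such $K'$.

It follows that $K$ is the identity on the negative eigenspaces of $\beta^2\Gamma-I$ and zero on the positive ones. Being symmetric, it also preserves the kernel. Therefore
$$K\Gamma=\Gamma K,\qquad\beta^2K^{1/2}\Gamma K^{1/2}\preceq I.\tag{9}$$

**Step 2: no jump is large.** Let $a,a'$ be distinct atoms of one $\mu_i$, and put $u=a-a'$. Move mass $t$ from each to their midpoint. The mean is unchanged and $E=-\frac t2uu^\top$.

The second and fourth terms of $\Psi$ do not increase. The third increases by at most $2t\eta^2$. The first changes by $-\frac t2\|B(u)\|_R^2+O(t^2)$. Minimality gives
$$\|B(a-a')\|_R\le2\eta.\tag{10}$$

**Step 3: $\mathcal T$ has small Hilbert–Schmidt norm.** We have $\mathcal T(Y)=\sum_jT_jYT_j$ with $T_j=\beta\widetilde W(K^{1/2}e_j)$. By Eqs. (4) and (7),
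$$\sum_j\|T_j\|_F^2=\operatorname{tr}\mathcal T(I)=\operatorname{tr}\big(D(G-D^{-1})\big)\le4b.$$
Put $P_j=R^{1/2}T_jR^{-1/2}$. By Eqs. (8) and (9), every real vector $c$ satisfies
$$\Big\|\sum_jc_jP_j\Big\|_F\le2\Big\|\sum_jc_jT_j\Big\|_R\le2\|c\|_2.$$
So the Gram matrix of the $P_j$ has norm at most $4$. The isometry $Y\mapsto R^{1/2}Y$ turns $\mathcal T$ into a restriction of $X\mapsto\sum_jP_jXT_j$. Hence, as an operator for the norm $\|\cdot\|_R$,
$$\|\mathcal T\|_{\rm HS}^2\le\sum_{j,l}\langle P_j,P_l\rangle\langle T_j,T_l\rangle\le16b.\tag{11}$$

**Step 4: the second-order condition.** For $i\in F$, choose distinct atoms $a_i,a_i'$ of $\mu_i$ and put
$$u_i=a_i-a_i',\qquad y_i=\tfrac12(a_i+a_i')-z_i,\qquad U_i=B(u_i),\qquad V_i=B(y_i).$$
The vector $y_i$ is a convex combination of differences of atoms, so $\|V_i\|_R\le2\eta$ by Eq. (10). Define $g_i>0$ by $g_i^2=\|U_i\|_R^2+u_i^\top\Omega u_i$.

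For $\delta\in\mathbb R^F$ write $u=\sum_i\delta_iu_i$. Let $\mathcal H$ be the subspace on which $Au=0$ and $u$ lies in the span of the eigenvectors of $K$ with eigenvalue at least $1-\eta$. Then
$$\dim\mathcal H\ge f-d-b/\eta\ge f-2b/\eta.$$
On $\mathcal H$, the commutation in Eq. (9) gives
$$\|\widetilde W(u)\|_R\le\frac{\|B(u)\|_R}{(1-\eta)\beta}\le(1-24\eta)\Big\|\sum_i\delta_iU_i\Big\|_R.\tag{12}$$

Fix $\delta\in\mathcal H$ and move mass $t\delta_i$ from $a_i'$ to $a_i$. This is allowed for small $t$ of either sign. The error moves by $tu$, and
$$E=t\sum_i\delta_i(u_iy_i^\top+y_iu_i^\top)-t^2\sum_i\delta_i^2u_iu_i^\top.$$
Define
$$J_1=\sum_i\delta_i(U_iV_i+V_iU_i),\qquad J_2=\sum_i\delta_iR^{-1/2}V_iRU_i.$$
The matrix $Y$ of Lemma 2 is linear in $\delta$ and satisfies
$$Y=\mathcal T(Y)+\widetilde W(u)+J_1.\tag{13}$$

Lemmas 2 and 4 bound the new value of $\Psi$ from above by a smooth function of $t$ that equals the minimum at $t=0$. Its $t^2$ coefficient must be nonnegative. That coefficient is
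$$\|Y\|_R^2+2\langle R^{1/2}Y,J_2\rangle-\sum_i\delta_i^2\big(g_i^2+u_i^\top(K-K^2)u_i\big).$$
Consequently, for all $\delta\in\mathcal H$,
$$\sum_ig_i^2\delta_i^2\le\mathcal Q(\delta):=(1+\eta)\|Y\|_R^2+\eta^{-1}\|J_2\|_F^2.\tag{14}$$

**Step 5: counting dimensions.** By Eq. (14), $\mathcal Q$ is positive definite on $\mathcal H$. Let $\delta$ be a standard Gaussian vector for this inner product, so that $\mathbb E\mathcal Q(\delta)=\dim\mathcal H$.

The map $\delta\mapsto(g_i\delta_i)_i$ is a contraction, so its image has covariance at most $I$. Thus, for vectors $h_i$ in any Euclidean space,
$$\mathbb E\Big\|\sum_i\delta_ih_i\Big\|^2\le\sum_i\|h_i\|^2/g_i^2.$$
By Eq. (8) and $\|V_i\|_R\le2\eta$,
$$\|U_i\|_R\le g_i,\qquad\|U_iV_i+V_iU_i\|_R\le8\eta g_i,\qquad\|R^{-1/2}V_iRU_i\|_F\le4\eta g_i.$$
The map $\delta\mapsto Y$ is also a contraction, so Eq. (11) gives $\mathbb E\|\mathcal T(Y)\|_R^2\le16b$. Minkowski's inequality, applied to Eq. (13) together with Eq. (12), now gives
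$$(\mathbb E\|Y\|_R^2)^{1/2}\le4\sqrt b+(1-16\eta)\sqrt f.$$
Also $\mathbb E\|J_2\|_F^2\le16\eta^2f$. If $f\ge b/\eta^2$, these bounds yield
$$1-2\eta\le\frac{\dim\mathcal H}f\le(1+\eta)(1-12\eta)^2+16\eta=1-7\eta+120\eta^2+144\eta^3.$$
This is false for $0<\eta\le1/50$. Hence $f<b/\eta^2$. □

*Proof of Theorem 1.* Put $\theta=\gamma/8$ and $\beta=1+\theta$. For the response $W/(\beta^2\lambda)$, the covariance $\beta^2\Sigma_{|A}$ has edge at most $1/\beta$. Lemma 3 gives a matrix $G_0$ as in Proposition 5 with $\operatorname{tr}(G_0-I)\le4r$. The same $G_0$ works after rows are added to $A$.

Let $\mathcal X$ be the compact set of errors of protected roundings that have the allowed number of exceptions and satisfy $\|W(x)\|\le(1+\gamma)\lambda$. Add any linear functional $\ell$ to $A$. If $c_0$ is large enough, Proposition 5 produces $x\in\mathcal X$ with $\ell(x)=0$. So no hyperplane strictly separates $0$ from $\mathcal X$. Hence $0\in\operatorname{conv}\mathcal X$, which proves Eq. (3).

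Now allow the further exceptions, and suppose that no centered law on $\mathcal X$ meets the covariance bound. Separate the compact set $\operatorname{conv}\{(x,xx^\top):x\in\mathcal X\}$ from $\{(0,M):M\preceq(1+\gamma)^2\Sigma_{|A}\}$. After scaling, we obtain $\ell$ and $H\succeq0$ with
$$\operatorname{tr}(H\Sigma_{|A})\le1,\qquad\ell(x)+x^\top Hx>(1+\gamma)^2\quad\text{for all }x\in\mathcal X.\tag{15}$$

Let $P$ project onto the eigenvectors of $H^{1/2}\Sigma_{|A}H^{1/2}$ with eigenvalue above $\theta^2$. Its rank is at most $\theta^{-2}$. Add $\ell$ and $PH^{1/2}$ to $A$, and define
$$W'(x)=\begin{pmatrix}0&y^\top\\y&0\end{pmatrix},\qquad y=(I-P)H^{1/2}x.$$
Taking $G=\operatorname{diag}(1/\theta,I)$ in Eq. (1) shows that $W'$ has edge at most $\beta$. Its covariance map satisfies $\operatorname{tr}\mathcal E(I)\le2$. So Lemma 3 gives a matrix $G_0'$ for $W'/\beta^3$ with $\operatorname{tr}(G_0'-I)\le8/\gamma$.

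Apply Proposition 5 to $W/(\beta^2\lambda)\oplus W'/\beta^3$ with $G_0\oplus G_0'$. It yields $x\in\mathcal X$ with $\ell(x)=0$ and $x^\top Hx\le\beta^6\le(1+\gamma)^2$. This contradicts Eq. (15). □

## 5 THE MATCHING BOUNDARY

**Theorem 6 (Every edge is attained).** *Fix $W_1,\dots,W_k$ with $\varphi=\varphi(I)>0$, and fix $L\ge1$ and $0<\gamma<1$. For some $\ell$ there is a Rademacher sum of $n\ell\times n\ell$ matrices with the following properties. Its covariance map sends $G\otimes I$ to $\mathcal E_I(G)\otimes I$, and its free edge is $\varphi$. Every rounding with at most $Ln\ell$ exceptions has error at least $(1-\gamma)\varphi$.*

*Proof.* Choose $j$ with $(\operatorname{tr}M_j/n)^{1/2j}>(1-\gamma)\varphi$. Take a $kJ$-regular bipartite graph on $\ell$ vertices with girth above $2j$. Split it into perfect matchings, and color the edges so that every vertex meets $J$ edges of each color $c\in[k]$. Put
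$$X(x)=J^{-1/2}\sum_{e=uv}x_e\,W_{c(e)}\otimes(e_ue_v^\top+e_ve_u^\top).$$
For independent signs $x_e$, the covariance identity is immediate. By Eq. (2) the free moments are $M_j\otimes I$, so the edge is $\varphi$.

Now let $x$ have entries in $[-1,1]$, at most $Ln\ell$ of them fractional. Expand $\operatorname{tr}X(x)^{2j}$ over closed walks. Each walk spans a tree and uses every edge an even number of times. With constants independent of $J$ and $\ell$, only $O(\ell J^{j-1})$ walks use a fractional edge or have fewer than $j$ distinct edges.

A walk with $j$ distinct edges determines a noncrossing pairing of its steps. Each root, pairing and coloring of the pairs is realized by $J^j(1-O(1/J))$ such walks. Hence $\operatorname{tr}X(x)^{2j}=\ell\,(\operatorname{tr}M_j+O(1/J))$. Take $J$ large. □

**The exceptions are necessary.** Protecting $d$ Bernoulli coordinates individually leaves $d$ exceptions. Next take $n$ Bernoulli coordinates of mean $1/25$ and $W(x)=\operatorname{diag}(x)$. The edge is below $2/5$, so an error of at most twice the edge forbids the value $1$. An unbiased law then has at least $n/25$ exceptions on average.

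## 6 SPARSIFICATION CONSEQUENCES AND SCOPE LIMITS

**The Loewner curve on every draw.** Let $C_p=\operatorname{diag}(p)-pp^\top$ and $d=\operatorname{rank}(AC_pA^\top)$, and let $C_{p|A}$ be the residual of $C_p$.

**Corollary 7.** *Let $p\in\Delta_k$ be positive, $1\le m<k$ and $0<\gamma\le1$. Put $c=1/m-1/k$. There is a random $Q\in\Delta_k$ with $\mathbb EQ=p$ and $\operatorname{Cov}(Q)\preceq(1+\gamma)^2c\,C_{p|A}$ such that every draw satisfies*
$$AQ=Ap,\qquad|\operatorname{supp}Q|\le m+O\Big(\frac{n+d}{\gamma^2}+\frac1{\gamma^4}\Big),\qquad\|W(Q-p)\|\le(1+\gamma)\sqrt c\;\varphi(C_{p|A}).$$

*Proof.* Let $Z_i=(p_i+c)e_i$ with probability $\pi_i=p_i/(p_i+c)$, and $Z_i=0$ otherwise. Then $\Sigma=c\operatorname{diag}(p)$, and concavity gives $\sum_i\pi_i\le m$. Protect $A$, the total mass, and $\sum_iQ_i/(p_i+c)$. The residual covariance is at most $c\,C_{p|A}$. The last constraint allows at most $m$ coordinates with $Q_i=p_i+c$. Apply Theorem 1. □

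**Sums of positive semidefinite matrices.** Let $H_i\succeq0$ be nonzero with $\sum_iH_i=I_n$, and put $\nu=\sum_i\|H_i\|\le n$. Take $p_i=\|H_i\|/\nu$ and $W_i=H_i/p_i$. Then $\sum_ip_iW_i^2\preceq\nu I$, so $\varphi(C_p)\le2\sqrt\nu$. Corollary 7 gives a $(1\pm\varepsilon)$ approximation with
$$4(1+\gamma)^2\nu/\varepsilon^2+O_\gamma(n)$$
terms. For multiples of rank-$\rho$ projections, $\nu=n/\rho$. The leading term is then $\rho$ times smaller than in the rank-one bound.

**Protection changes the leading constant.** A *$q$-linear system* is a family of rows $a_e\in\{0,\pm1\}^n$, each with $q$ nonzero entries, in which two coordinates share at most one row. Put $L_w=\sum_ew_ea_ea_e^\top$. Graph Laplacians have $q=2$. Up-Laplacians of weighted simplicial complexes of dimension $q-1$ are examples for every $q$.

**Theorem 8.** *Fix $q\ge2$. For every $q$-linear system with positive weights $w$, there are weights $w'\ge0$ with $(1-\varepsilon)L_w\preceq L_{w'}\preceq(1+\varepsilon)L_w$, with $\operatorname{diag}L_{w'}=\operatorname{diag}L_w$, and with at most*
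$$\big(4(1-1/q)+o(1)\big)\,n/\varepsilon^2$$
*nonzero entries. The term $o(1)$ depends only on $q$ and $\varepsilon$, and tends to zero with $\varepsilon$. No smaller constant holds for all $q$-linear systems.*

Appendix B proves this by estimating the edge after the degrees are protected.

**Scope limits.** Theorem 1 is an existence theorem, and we prove no running-time bound. We do not know whether the factor $\gamma^{-2}$ is optimal. Theorem 6 concerns lifts, and a particular instance may admit a smaller error. For covariance alone, the curve of Wang and Li is exact at budgets where Corollary 7 says nothing.

## 7 CONCLUSION

The residual covariance controls both the mean-square error and the worst-direction error of a protected rounding. The second is given by the free edge, at a cost of order $n+d$ fractional summands. Two questions remain: whether the law can be sampled in polynomial time, and which dimension-free hypotheses remove the exceptions while keeping the constant one.

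## A THEOREM-LEVEL COMPARISON

Table 1: The closest statements. Here $\sigma^2=\|\mathcal E_\Sigma(I)\|$.

| Statement | Summands | Guarantee | Left fractional |
|---|---|---|---|
| Shapley–Folkman | Arbitrary | Zero error | $n(n+1)/2+d$ |
| Wang & Li | Coordinates of $p$ | Sharp covariance | Free weights |
| Brailovskaya & van Handel | Independent matrices | Free edge plus terms growing with $\log n$ | None |
| Kyng et al. | Scalar times rank one | $4\sigma$ | None |
| Lau et al., Thm. 1.1 | Signs, $\sum_i\lvert W_i\rvert\preceq I$ | $16\sqrt{n/N}$ | A constant fraction |
| Theorem 1 | Independent matrices | $(1+\gamma)\varphi(\Sigma_{\mid A})$ | $O((n+d)/\gamma^2)$ |

## B PROOF OF THEOREM 8

Write $u\in e$ when $a_{eu}\ne0$, and put $d_u=\sum_{e\ni u}w_e$. Fix $0<\eta<1/4$. Implied constants depend only on $q$ and $\eta$.

### B.1 REMOVING HEAVY ROWS

Consider weights $0\le\bar w\le w$ whose own degrees satisfy $\bar w_e\le\varepsilon\bar d_u$ for all $u\in e$. This set is compact, contains $0$, and is closed under coordinatewise maxima. Take its greatest element. If $\bar w_e<w_e$, then $\bar w_e=\varepsilon\bar d_u$ for some $u\in e$. A coordinate with $\bar d_u>0$ accounts for at most $1/\varepsilon$ such rows.

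Among the rows meeting $O=\{u:\bar d_u=0\}$, repeatedly delete all rows through a coordinate of $O$ that lies in fewer than $1/\varepsilon$ remaining rows. Any surviving rows could be given a common small weight, contradicting maximality. So $w-\bar w$ has at most $n/\varepsilon$ nonzero entries in total.

We keep $w-\bar w$ unchanged and sparsify $\bar w$. After deleting zero rows and coordinates, we may thus assume $0<w_e\le\varepsilon d_u$ for all $u\in e$.

### B.2 A CERTIFICATE FOR THE EDGE

Put $\alpha=\frac q{2(q-1)}-\eta$. For a positive vector $h$, define
$$\theta_{eu}=(1-\eta)\frac{h_u}{\sum_{v\in e}h_v}+\frac\eta q,\qquad s_u=\sum_{e\ni u}w_e\theta_{eu}\in[\eta d_u/q,\ d_u].$$
Brouwer's theorem on the box $1\le h_ud_u\le1/\eta$ gives $h$ with $h_u((1-\alpha)d_u+\alpha s_u)=1$ for all $u$. Cauchy–Schwarz within each row gives $\sum_uh_us_u\ge q^{-1}\sum_uh_ud_u$. Summing the fixed-point equations therefore yields
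$$\sum_uh_ud_u\le2n.\tag{16}$$

Define $\mathsf B_{eu}=a_{eu}\sqrt{w_e/d_u}$ and $\mathsf C_{eu}=\theta_{eu}(d_u/s_u)\mathsf B_{eu}$. Both matrices have norm $O(1)$. The products $\mathsf B^\top\mathsf B$ and $\mathsf B^\top\mathsf C$ have unit diagonal. Two coordinates share at most one row, so both products are within $O(\sqrt{\varepsilon n})$ of $I$ in Frobenius norm.

Let $\Pi$ project onto the range of $\mathsf B$. Comparing nonzero eigenvalues gives $\|\Pi-\mathsf B\mathsf B^\top\|_F=O(\sqrt{\varepsilon n})$. Since $\Pi\mathsf C-\mathsf B=(\Pi-\mathsf B\mathsf B^\top)\mathsf C+\mathsf B(\mathsf B^\top\mathsf C-I)$, we get
$$\|\Pi\mathsf C-\mathsf B\|_F+\|\Pi-\Pi\mathsf C\mathsf B^\top\|_F=O(\sqrt{\varepsilon n}).\tag{17}$$

Work in the range of $\Pi$. Let $v_e$ be the columns of $\Pi$ and $\psi_u$ those of $\Pi\mathsf C$. Put $b_{eu}=\mathsf B_{eu}\psi_u$, $y_e=v_e-\sum_{u\in e}b_{eu}$, and
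$$W_e=v_ev_e^\top-\sum_{u\in e}b_{eu}b_{eu}^\top=\sum_{u\in e}(v_e-b_{eu})b_{eu}^\top+v_ey_e^\top.$$
If $w_e'=(1+x_e)w_e$ preserves all degrees, then $W(x)=\sum_ex_ev_ev_e^\top$. The norm of this matrix is the relative spectral error of $L_{w'}$.

With $S=\sum_u(s_u/d_u)\psi_u\psi_u^\top$, expanding the squares gives
$$\sum_e\sum_{u\in e}\theta_{eu}(v_e-b_{eu})(v_e-b_{eu})^\top=I-S.\tag{18}$$
Set $G=((1-\alpha)I+\alpha S)^{-1}\preceq I/\eta$. Keeping only the $u$-th term of $S$ shows that
$$b_{eu}^\top Gb_{eu}\le w_eh_u\max\{1,\|\psi_u\|^2\}.$$

Consider the Gram matrix, for the inner product $G$, of the vectors $(b_{eu})_{u\in e}$ and $y_e$. Let $\xi_e$ be the sum of its absolute off-diagonal entries and of the positive parts of its diagonal excesses over $((w_eh_u)_{u\in e},0)$. This Gram matrix is at most $\operatorname{diag}((w_eh_u)_{u\in e},0)+\xi_eI$. Moreover $\sum_e\xi_e=O(\sqrt\varepsilon\,n)$, by Cauchy–Schwarz in three parts:

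- The excesses for the $b_{eu}$ are controlled by Eq. (17), because $\mathsf B$ has unit columns.
- The entries involving $y_e$ are controlled by $\sum_e\|y_e\|^2=O(\varepsilon n)$ and $\sum_{e,u}\|b_{eu}\|^2=O(n)$.
- The other entries total at most $\|\mathsf B^\top\mathsf B-I\|_F\,\|(\psi_u^\top G\psi_v)_{u,v}\|_F$.

Put $\ell_e=w_e\sum_{u\in e}h_u/(1-\eta)+q\xi_e/\eta$. Then $w_eh_u+\xi_e\le\ell_e\theta_{eu}$ and $\xi_e\le\eta\ell_e$. By Eq. (18),
$$\sum_e\ell_e^{-1}W_eGW_e\preceq(1+\eta)I-S.$$

Let $\varepsilon_0=\varepsilon/(1+\eta)^2$ and $\pi_e=\min\{1,\ell_e/(\alpha\varepsilon_0^2)\}$. Independently let $1+x_e$ equal $1/\pi_e$ with probability $\pi_e$, and $0$ otherwise. Its variance is at most $\alpha\varepsilon_0^2/\ell_e$. Therefore
$$G^{-1}+\varepsilon_0^{-2}\mathcal E_\Sigma(G)\preceq(1+\eta)I,$$
so $\varphi(\Sigma)\le(1+\eta)\varepsilon_0$.

Apply Theorem 1 with $\gamma=\eta$, protecting the degrees and $\sum_e\pi_ex_e$. The error is at most $\varepsilon$. By Eq. (16), the support is at most
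$$\sum_e\pi_e+O(n)\le\frac{(1+\eta)^4}{\alpha\varepsilon^2}\Big(\frac2{1-\eta}+O(\sqrt\varepsilon)\Big)n+O(n).$$
Letting $\varepsilon\to0$ and then $\eta\to0$ gives the constant $4(1-1/q)$.

### B.3 SHARPNESS

We adapt the test vectors of Srivastava & Trevisan (2017). Let $T=\lceil\varepsilon^{-1/2}\rceil$. Take a $q$-uniform hypergraph that is regular of degree $J\ge\varepsilon^{-4}$ and has girth above $2T+2$. Give all entries the sign $+$ and all rows the weight $1/J$.

Let $w$ be a $(1\pm\varepsilon)$ sparsifier with $m$ rows. Testing on $e_u$ and $e_u\pm e_v$ gives $|d_u-1|\le\varepsilon$ and $w_e\le\varepsilon+1/J$.

Fix a root $o$. For $v$ within distance $T$ of $o$, let $f_o(v)$ be the product of $\sqrt{w_e/(q-1)}$ along the path from $o$ to $v$. Put $f_o=0$ elsewhere. Obtain $f_o'$ by changing signs at odd distance. The ball is a hypertree, so the original matrix restricted to it is within $O(J^{-1/2})$ of $I$. Hence
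$$f_o^\top L_wf_o-f_o'^\top L_wf_o'\le(2\varepsilon+O(\varepsilon^2))\|f_o\|^2.$$

The left side equals $4\sum w_e^{3/2}f_o(u)^2/\sqrt{q-1}$, summed over parent–child pairs $(u,v)$ with common row $e$. Now sum over $o$. Extending a nonbacktracking path by one step multiplies its total squared weight by $1+O(\varepsilon)$. Thus
$$4Tq\sqrt{q-1}\sum_ew_e^{3/2}\le2\varepsilon(T+1)\,n\,(1+O(T\varepsilon)).$$
Hölder's inequality gives $\sum_ew_e^{3/2}\ge((1-\varepsilon)n/q)^{3/2}/\sqrt m$. Therefore $m\ge(4(1-1/q)-o(1))\,n/\varepsilon^2$. □
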